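# The Accuracy–Communication Trade-off in Distributed Optimal Power Flow over Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for convexified optimal power flow (OPF) start from a formulation in which each bus holds a local constraint set and neighboring buses agree on shared variables. This paper determines, up to a polylogarithmic factor, how accurately such formulations can reproduce the semidefinite programming (SDP) relaxation on planar networks. We design a formulation that shares $b$ real variables per line and has error at most $128/b$ on every line, regardless of the size and degrees of the network. We then show that no formulation, even with arbitrary convex local sets, has worst-case error below $c/(b\log^6 b)$. In particular, exactness on an $N$-bus network of maximum degree five can require $cN/\log^6N$ variables per line, nearly as many as it takes to copy the whole problem to every bus. The lower bound rests on a result of independent interest: the positive semidefinite cone of order $n$ cannot be assembled, even approximately, from polynomially many convex sets of dimension $o(n^2/\log^6 n)$.

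## I. Introduction

The SDP relaxation of the OPF problem gives certified lower bounds on generation cost and often a globally optimal dispatch [2]. The need to operate large grids with many independent resources has motivated algorithms that solve it by exchanging messages along electrical lines. Costs and operating limits lend themselves to this, because each involves only a bus and its neighbors. The semidefinite constraint, however, couples the entire network. Any such algorithm must first replace it with local constraints, and this choice limits the quality of the answer no matter how many iterations are run. This paper characterizes that limit.

*Literature review:* Our starting point is the work of Chang, Cortés, and Martínez [1]. They give each bus a local semidefinite constraint, let neighbors share four real numbers, and solve the resulting problem without clock synchronization. They exploit the planarity of electrical networks to schedule the updates, and point to simulations as evidence that the formulation is accurate on general graphs. That formulation is equivalent to the second-order cone relaxation [3], which agrees with the SDP on trees but not on meshed networks [4]. Radial networks are also treated in [5]. Distributed formulations that are exact on meshed networks [6], [7] rely on chordal completion [8], and their blocks grow with the treewidth. Intermediate relaxations [9], [10] perform well in experiments. The work [11] computes the error of the clique relaxation for graphs built from series-parallel and chordal graphs. We are not aware of an earlier formulation that reaches any prescribed accuracy on all planar networks with a size-independent number of variables per line.

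Regarding impossibility results, the semidefinite cone of order $n$ has no exact representation by smaller semidefinite blocks [12], nor by arbitrary convex cones of dimension less than $n$ [13]. Approximate representations are studied in [14] for linear inequalities and in [15] for semidefinite blocks. The latter work excludes polynomially many blocks of order $o(n/\log^2n)$. Treewidth-based lower bounds for binary problems appear in [16]. These results do not settle our question. A bus may use any number of private variables, so its shared variables can be confined to an arbitrary convex set, and a tight bound must exclude such sets up to dimension nearly $n^2$.

*Statement of contributions:* Our first contribution is a bus-wise formulation for planar networks that attains error $\varepsilon$ with $O(1/\varepsilon)$ shared variables per line and semidefinite blocks of order $O(1/\sqrt\varepsilon)$. It has the pairwise structure used in [1]. The design combines Baker's layering [17], a smooth partition of unity as in the IMS localization formula [18], and a spanning-tree construction in the spirit of [19].

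Our second and main technical contribution is a nearly quadratic lower bound on the dimension of the convex sets needed to approximate the semidefinite cone. As in [14], [15], we use hypercontractivity to bound the second moments of nonnegative functions. The new ingredient is an estimate of the Gaussian width of these moments that scales with the fourth root of the dimension, rather than its square root.

Our third contribution transfers this bound to planar networks, using a linear version of the crossover device of [20]. This shows that our formulation is optimal up to a polylogarithmic factor among all convex bus-wise formulations.

*Organization:* Section II collects background material. Section III formulates the problem and states the main result. Section IV constructs the formulation, and Section V proves the lower bounds. Section VI concludes. The Gaussian width estimate is proved in the Appendix.

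## II. Preliminaries

This section fixes the notation and states the known results that we use.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. The letters $c,C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line. For a signed measure $\mu$ on a finite set, $\mu(f)=\sum_s\mu(\{s\})f(s)$.

### B. Graph Theory

A *tree decomposition* of a graph consists of a tree $T$ and a subtree $T_v$ for each vertex $v$, such that the subtrees of adjacent vertices intersect. The *bag* of a node $x$ of $T$ is $B_x=\{v: x\in T_v\}$. The *treewidth* is the minimum, over all tree decompositions, of the largest bag size minus one. We use three facts.

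* If positive semidefinite Hermitian matrices indexed by the bags agree on $B_x\cap B_y$ for each edge $\{x,y\}$ of $T$, then they are principal submatrices of a single positive semidefinite matrix [8].
* Let $T^*$ be a spanning tree of the dual of a connected plane graph. The edges not dual to $T^*$ form a spanning tree $T$. For $t\in T$, the *fundamental cut* of $t$ is the set of edges joining the two components of $T-t$. It is dual to the cycle that the dual of $t$ closes in $T^*$.
* A planar graph of treewidth at least $6g$ has the $g\times g$ grid as a minor [21].

### C. Gaussian Analysis

The following facts can be found in [22]–[24].

**(G1)** A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$.

**(G2)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$.

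**(G3)** If centered Gaussian vectors satisfy $\operatorname{Cov}X\preceq\kappa^2\operatorname{Cov}X'$, then the mean of any seminorm of $X$ is at most $\kappa$ times that of $X'$.

**(G4)** Let $M$ be a $p\times q$ matrix with centered, jointly Gaussian entries, and suppose $\|\mathbb E MM^\top\|\le v$ and $\|\mathbb E M^\top M\|\le v$. Then $\mathbb E\|M\|\le\sqrt{2v\log(p+q)}$ and $\mathbb P(\|M\|\ge t)\le(p+q)e^{-t^2/(2v)}$ [24, Theorem 4.1.1].

**(G5)** For a standard Gaussian vector $g$, let $H_j(g)={:}g^{\otimes j}{:}/\sqrt{j!}$ be its normalized Wick (Hermite) tensor. The maps $\theta\mapsto\langle\theta,H_j(g)\rangle$ are isometries from symmetric tensors onto orthogonal subspaces that together span $L^2$. If $g,z$ are jointly Gaussian, each is standard, and $T=\mathbb E[zg^\top]$, then
$$\mathbb E[\langle\theta,H_j(g)\rangle\mid z]=\langle T^{\otimes j}\theta,H_j(z)\rangle .$$
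Moreover, $g^{\otimes j}$ is a sum over the partial matchings of $\{1,\dots,j\}$. Each term has an identity tensor on every matched pair and a Wick power on the unmatched positions.

Throughout, $G$ is a standard Gaussian vector in the space of real symmetric $n\times n$ matrices with the Frobenius inner product. It satisfies $\mathbb E\|G\|\le C\sqrt n$.

## III. Problem Formulation

This section defines bus-wise formulations and their error, and states the main result.

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected network with $N\ge2$ buses and admittance matrix $\mathbf Y$. A *partial matrix* $W$ specifies a real entry $W_{ii}$ for each bus and entries $W_{ik}=\overline{W_{ki}}$ for each line. A voltage profile $V\in\mathbb C^N$ gives the partial matrix $W(V)$ with entries $V_i\overline{V_k}$. Power injections and squared voltage differences are the linear functions
$$S_i(W)=\sum_k\overline{\mathbf Y_{ik}}\,W_{ik},\qquad D_{ik}(W)=W_{ii}+W_{kk}-2\operatorname{Re}W_{ik}.$$
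Let $P_i=\operatorname{Re}S_i$ and $Q_i=\operatorname{Im}S_i$. Let $\mathcal P$ be the cone of partial matrices that have a positive semidefinite completion. With the demands absorbed into the bounds and the convex costs $f_i$, the SDP relaxation of the OPF problem in [1] reads
$$
\begin{aligned}
\textbf{(P1)}\quad\min_{W\in\mathcal P}\ &\sum_{i\in\mathcal N}f_i(P_i(W))\\
\text{s.t. }\ &\underline P_i\le P_i(W)\le\overline P_i,\quad \underline Q_i\le Q_i(W)\le\overline Q_i,\\
&\underline V_i^2\le W_{ii}\le\overline V_i^2,\quad D_{ik}(W)\le\overline V_{ik}.
\end{aligned}
$$

Only the constraint $W\in\mathcal P$ is not local. To replace it, assign to each line $e=\{i,k\}$ a shared vector $w_e\in\mathbb R^b$ whose first four entries are $W_{ii},W_{kk},\operatorname{Re}W_{ik},\operatorname{Im}W_{ik}$. Assign to each bus a convex set $\mathcal W_i$. Let $\mathcal R$ be the set of partial matrices for which the remaining entries can be chosen so that
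$$(w_e)_{e\ni i}\in\mathcal W_i\qquad\text{for all }i\in\mathcal N. \tag{1}$$
If $\mathcal P\subseteq\mathcal R$, we call $\mathcal R$ a *bus-wise formulation of bandwidth $b$*. Private variables are not counted, since they can be projected out of $\mathcal W_i$. We denote by **(P2)** the problem obtained from (P1) by replacing $\mathcal P$ with $\mathcal R$. Its value is a lower bound on the optimal cost.

The formulation in [1] has $b=4$. Because the lines at a bus form a star, it amounts to the constraints $W_{ii}\ge0$ and $|W_{ik}|^2\le W_{ii}W_{kk}$.

We say that $\mathcal R$ has *error at most $\varepsilon$* if for each $W\in\mathcal R$ there is $W'\in\mathcal P$ with
$$W'_{ii}=W_{ii},\qquad |W'_{ik}-W_{ik}|\le\varepsilon\sqrt{W_{ii}W_{kk}} \tag{2}$$
for all buses and lines. Suppose that $W$ is feasible for (P2), and let $\overline V=\max_i\overline V_i$. Then $W'$ meets the semidefinite and voltage constraints exactly, and
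$$|S_i(W')-S_i(W)|\le\varepsilon\overline V^2\sum_{k\ne i}|\mathbf Y_{ik}|,\qquad |D_{ik}(W')-D_{ik}(W)|\le2\varepsilon\overline V^2. \tag{3}$$
The error therefore controls the mismatch at each individual bus and line.

Let $\varepsilon^\star(b)$ be the infimum of those $\varepsilon$ for which every planar network has a bus-wise formulation of bandwidth $b$ and error at most $\varepsilon$. Our goal is to prove the following.

**Theorem III.1** ***(Accuracy–communication trade-off).*** *For every $b\ge4$,*
$$\frac{c}{b\log^6b}\le\varepsilon^\star(b)\le\frac{128}{b}.$$
*The lower bound holds already on planar networks of maximum degree five. On an infinite family of such networks, $\mathcal R=\mathcal P$ requires $b\ge cN/\log^6N$.*

For comparison, $b=N+2|\mathcal E|\le7N$ always suffices for exactness, because every line can then carry all of $W$.

## IV. The Layered Formulation

We first explain the design and then bound its error and bandwidth.

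### A. Rationale for the Design

Fix a root bus and an integer $r\ge2$. The *level* $\lambda(i)$ of bus $i$ is its distance to the root. For $q=0,1,\dots$, the *slab* $\mathcal G^q$ is the subgraph induced by the buses with $|\lambda(i)-qr|<r$. A slab spans at most $2r-1$ levels, and each bus lies in at most two slabs. Define
$$\mathcal R_r=\{W:\text{the restriction of }W\text{ to each slab has a positive semidefinite completion}\}.$$

Two observations motivate this choice. First, completions on overlapping slabs can be blended with slowly varying weights. The loss is quadratic in the rate of variation, hence of order $r^{-2}$. Second, each slab has a tree decomposition with bags of size $O(r)$ whose tree runs along the electrical lines. The slab constraints can thus be enforced by sharing matrices of order $O(r)$, even when the slab is very large.

### B. Error and Bandwidth Analysis

**Lemma IV.1** ***(Tree decomposition along the lines).*** *Let $\mathcal G$ be planar, and let $F$ be a connected component of a slab with at least one line. Then $F$ has a tree decomposition in which each node is hosted by a bus, and the following hold.*

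1. *Bus $i$ hosts at most $\deg(i)$ nodes and at least one, and belongs to their bags.*
2. *Each tree edge either joins nodes with the same host or is assigned to the line between the two hosts. No line is assigned twice.*
3. *Bags have fewer than $12r$ elements, and adjacent bags share at most $4r-1$.*
4. *Both ends of each line belong to a bag hosted by one of them.*

*Proof.* Fix a plane drawing, and choose for each non-root bus a parent one level below it. If the slab does not contain the root, the buses below the slab form a connected set. They therefore lie in a single face $\phi_0$ of $F$. If the slab contains the root, let $\phi_0$ be any face at the root. In both cases, each bus of $F$ on the lowest level of the slab has a corner in $\phi_0$. Mark such a corner. At every other bus, mark a corner next to the line to its parent. Let $\phi_v$ be the face containing the marked corner of $v$.

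Replace each bus $v$ with a path that has one node for each line of $F$ at $v$, listed in cyclic order from the marked corner. These nodes are hosted by $v$. The result is a plane graph $F'$ of maximum degree at most three, with the same faces as $F$. Every face at $v$ either equals $\phi_v$ or is adjacent to it across an edge of this path. If $v$ is above the lowest level, then $\phi_v$ is also a face at the parent of $v$. By induction on the level, every face is within dual distance $2r-1$ of $\phi_0$.

Let $T$ be the spanning tree of $F'$ complementary to a breadth-first tree of the dual rooted at $\phi_0$. Each fundamental cut of $T$ has at most $2(2r-1)+1=4r-1$ edges.

Label each path edge by its host and each line by one of its two ends. Let $T_v$ be the union of the nodes hosted by $v$ and the paths in $T$ that join the ends of edges labeled $v$. Those nodes and edges form a connected subgraph of $F'$, so $T_v$ is a subtree. If the line $\{i,k\}$ is labeled $i$, then its end node at $k$ lies in $T_i\cap T_k$. We thus have a tree decomposition satisfying 1), 2), and 4).

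An edge $t$ of $T$ lies in $T_v$ exactly when its fundamental cut contains an edge labeled $v$. Hence adjacent bags share at most $4r-1$ buses. Finally, if $x\in T_v$ and $v$ does not host $x$, then one of the at most three tree edges at $x$ lies in $T_v$. This gives $|B_x|\le1+3(4r-1)$. ∎

**Theorem IV.2** ***(Accuracy of the layered formulation).*** *On every planar network, $\mathcal R_r$ is a bus-wise formulation of bandwidth at most $32r^2$ and error at most $\pi^2/(8r^2)$. The set $\mathcal W_i$ is described by linear constraints and at most $2\deg(i)$ semidefinite blocks of order less than $12r$.*

*Proof.* Clearly $\mathcal P\subseteq\mathcal R_r$.

*Bandwidth.* Apply Lemma IV.1 to each component of each slab. A component consisting of a single bus $v$ only requires $W_{vv}\ge0$. The host $v$ of a node $x$ holds a matrix $W^x\succeq0$ indexed by $B_x$, and imposes $W^x_{vv}=W_{vv}$. For each line $\{i,k\}$, the host of the bag in 4) imposes $W^x_{ik}=W_{ik}$. Matrices at adjacent nodes must agree on their common indices. By the completion theorem of Section II-B, these constraints are solvable if and only if $W\in\mathcal R_r$.

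An agreement constraint is either internal to a bus or is enforced by sharing at most $(4r-1)^2$ real numbers over one line. Each line lies in at most two slabs, so $b\le4+2(4r-1)^2\le32r^2$.

*Error.* Let $\xi_q(i)=\cos\big(\pi(\lambda(i)-qr)/(2r)\big)$ on $\mathcal G^q$, and let $\xi_q(i)=0$ elsewhere. If $qr\le\lambda(i)\le(q+1)r$, then $\xi_q(i)$ and $\xi_{q+1}(i)$ are the cosine and sine of the same angle, and all other weights vanish. Consequently,
$$\sum_q\xi_q(i)^2=1,\qquad \sum_q\xi_q(i)\xi_q(k)\in\Big\{1,\cos\frac{\pi}{2r}\Big\}\quad\text{for }\{i,k\}\in\mathcal E .$$
The second sum is positive, so every line lies in some slab. Hence $|W_{ik}|^2\le W_{ii}W_{kk}$ for $W\in\mathcal R_r$. Let $W^{(q)}$ be a completion of $W$ on $\mathcal G^q$, padded with zeros. Then
$$W'=\sum_q\operatorname{diag}(\xi_q)\,W^{(q)}\operatorname{diag}(\xi_q)\succeq0$$
satisfies (2) with $\varepsilon=1-\cos(\pi/(2r))\le\pi^2/(8r^2)$. ∎

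**Remark IV.3** ***(Distributed implementation).*** Give each end of a line its own copy of $w_e$. Then (P2) has separable costs, local convex constraints, and linear equalities between neighbors. This is the structure for which the scheduled-asynchronous algorithm of [1] is designed, and the communication graph is unchanged. Recovering the partial matrix $W'$ takes no further communication: each bus multiplies $W_{ik}$ by $\cos(\pi/(2r))$ on those of its lines that join different levels. □

## V. Limits of Bus-Wise Formulations

We first show that low-dimensional convex sets cannot enforce a dense semidefinite constraint. We then embed such a constraint in a planar network.

The results hold in a model more general than (1). A set is *$(m,d)$-representable* if it equals
$$\pi\big(\mathcal A\cap(\mathcal K_1\times\dots\times\mathcal K_m)\big),$$
where $\pi$ is an affine map, $\mathcal A$ is an affine subspace, and $\mathcal K_a\subseteq\mathbb R^d$ are arbitrary convex sets. A bus-wise formulation on a network of maximum degree $\Delta$ is $(N,b\Delta)$-representable.

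### A. Indecomposability of the Semidefinite Cone

The key estimate is the following. Its proof is in the Appendix.

**Theorem V.1** ***(Gaussian width of second moments).*** *Let $x$ be standard Gaussian in $\mathbb R^n$. Let $\mathcal F$ be a linear space of bounded measurable functions on $\mathbb R^n$ of dimension at most $d$, and let $L\ge1$. Define*
$$\mathcal C=\{f\in\mathcal F: 0\le f\le L,\ \mathbb Ef\le1\},\qquad \Sigma_f=\mathbb E[f(x)(xx^\top-I)],$$
*and the seminorm $\|A\|_{\mathcal C}=\sup_{f\in\mathcal C}|\langle\Sigma_f,A\rangle|$. With $\ell=\log(8ndL)$,*
$$\|A\|_{\mathcal C}\le4\ell\|A\|_F\quad\text{for all }A,\qquad \mathbb E\|G\|_{\mathcal C}\le C\ell^{3/2}d^{1/4}.$$

The first inequality alone gives a width of order $\ell\sqrt d$, which would only yield a lower bound of about $b^{-2}$ on the error. The fourth root is what makes the two sides of Theorem III.1 match.

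We use the estimate to construct a signed measure that none of the convex sets can distinguish from a probability measure. The use of a low-degree signed density is reminiscent of pseudo-calibration [25]. Let $\Xi=\{-1,1\}^n$. For a matrix $\Gamma$, let $\Gamma^t$ be obtained by setting to zero the entries with $i+j>t$.

**Proposition V.2** ***(A locally consistent signed measure).*** *There is $c_1>0$ with the following property. Suppose that*
$$d\le\frac{c_1n^2}{\log^6(2mn)}, \tag{4}$$
*and let $z_1,\dots,z_m:\Xi\to\mathbb R^d$ be arbitrary maps. Then there are a signed measure $\mu$ on $\Xi$ of total mass one and a symmetric matrix $\Gamma$ with zero diagonal such that*

1. *$\mu(z_a)\in\operatorname{conv}z_a(\Xi)$ for every $a$;*
2. *every marginal of $\mu$ on two coordinates is a probability measure;*
3. *$\|\Gamma^t\|\le1$ for all $t$, and $\langle\Gamma,\mu(ss^\top)\rangle>100n$.*

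*Proof.* Add to the list of maps the indicator functions of all assignments to two coordinates. Then 2) follows from 1). The list now has $m'\le m+2n^2$ maps. Let $\mathcal F_a$ be the space of affine functions of $z_a(s)$, which has dimension at most $d+1$. We regard its elements as functions of a Gaussian vector $x$ through $s=\operatorname{sign}(x)$.

For each $a$, choose at most $d+1$ points of $\Xi$ whose images under $z_a$ span a simplex of maximum volume in the affine hull of $z_a(\Xi)$. By Cramer's rule, every $z_a(s)$ is an affine combination of these images with coefficients in $[-1,1]$. Let $\nu$ be the uniform probability measure on all the chosen points, and let $L=m'(d+1)$. Then
$$\max f\le L\,\nu(f)\qquad\text{for every nonnegative }f\in\mathcal F_a. \tag{5}$$

Apply Theorem V.1 to each $\mathcal F_a$ with this $L$, and call the resulting set $\mathcal C_a$. By (4), $\ell\le C\log(2mn)$. Let $\Gamma_0$ be $G$ with its diagonal set to zero. For suitable constants, the following hold.

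* By Theorem V.1, (G2), and a union bound, $\max_a\|G\|_{\mathcal C_a}\le\kappa:=C\ell^{3/2}d^{1/4}$ with probability at least $7/8$.
* By (G3), (G2), and a union bound over $t\le2n$, $\max_t\|\Gamma_0^t\|\le C_2\sqrt n$ with probability at least $7/8$.
* Since $\|\Gamma_0\|_F^2$ is chi-squared with $n(n-1)/2$ degrees of freedom, it is at least $cn^2$ with probability at least $1/2$.

Fix $G$ with all three properties, and define $\mu$ by
$$\mu(f)=\frac12\,\mathbb E\Big[f(\operatorname{sign}x)\Big(1+\frac{\langle G,xx^\top-I\rangle}{\kappa}\Big)\Big]+\frac12\,\nu(f).$$
Its total mass is one. Let $f\in\mathcal F_a$ be nonnegative and nonzero, and scale it so that $\mathbb Ef+\nu(f)=1$. By (5), $f\in\mathcal C_a$. Therefore
$$2\mu(f)=1+\langle\Sigma_f,G\rangle/\kappa\ge0 .$$
No affine function can thus separate $\mu(z_a)$ from the polytope $\operatorname{conv}z_a(\Xi)$, which proves 1).

For $i\ne j$, we have $\mathbb E[s_is_j\langle G,xx^\top-I\rangle]=4G_{ij}/\pi$. Hence
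$$\langle\Gamma_0,\mu(ss^\top)\rangle=\frac{2\|\Gamma_0\|_F^2}{\pi\kappa}+\frac12\nu(s^\top\Gamma_0s)\ge\frac{cn^2}{\kappa}-\frac{C_2}{2}n^{3/2}.$$
By (4), $\kappa\le Cc_1^{1/4}\sqrt n$. For $c_1$ small enough, the right-hand side exceeds $100C_2n^{3/2}$. Taking $\Gamma=\Gamma_0/(C_2\sqrt n)$ proves 3). ∎

**Corollary V.3** ***(Indecomposability).*** *Assume (4). Every $(m,d)$-representable set of symmetric matrices that contains $\{ss^\top:s\in\Xi\}$ also contains a matrix with unit diagonal and nuclear norm greater than $100n$. In particular, the positive semidefinite cone of order $n$ is not $(m,d)$-representable.*

*Proof.* For each $s$, choose a preimage $z(s)=(z_1(s),\dots,z_m(s))$ of $ss^\top$ in the representation, and apply Proposition V.2. The point $\mu(z)$ lies in $\mathcal A$ because $\mu$ has mass one, and it lies in $\prod_a\mathcal K_a$ by 1). Its image is $\mu(ss^\top)$, whose nuclear norm exceeds $100n$ by 3). A positive semidefinite matrix with unit diagonal has nuclear norm $n$. ∎

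### B. A Hard Planar Network

The network $\mathcal G_n$ carries $n$ values along $n$ *wires*, any two of which cross once. Wire $i$ consists of the buses $u_i^t$ for $i\le t\le i+n$, and has one line $\{u_i^{2i-1},u_i^{2i}\}$ of its own. For each $i<j$, with $t=i+j$, there is a *hub* $h_{ij}$. It is connected to $u_i^{t-1},u_j^{t-1},u_i^t,u_j^t$, and we also include the three lines
$$\{u_i^{t-1},u_j^{t-1}\},\qquad\{u_i^{t},u_j^{t-1}\},\qquad\{u_i^{t-1},u_j^{t}\}. \tag{6}$$
The network has $N=n(3n+1)/2\le2n^2$ buses and maximum degree at most five.

To see that it is planar, place $h_{ij}$ at $(2i,2j)$. Place $u_i^t$ at $(2(t-i)+1,\,2i)$ if $t<2i$, and at $(2i,\,2(t-i)+1)$ otherwise. Each line is then either a side of a unit lattice square or the diagonal joining its two corners of odd coordinate sum. No two such segments cross.

The next result only requires the formulation to be valid near the flat voltage profile. It therefore also covers formulations that exploit a fixed voltage band.

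**Theorem V.4** ***(Lower bound on the error).*** *Assume (4), and let $0<\delta\le1$. Let $\mathcal R$ be an $(m,d)$-representable set of partial matrices on $\mathcal G_n$ that contains $W(V)$ for every $V\in[1-\delta,1+\delta]^N$. Then there is a real $W\in\mathcal R$, with $(1-\delta)^2\le W_{uu}\le(1+\delta)^2$ and $D_{uv}(W)\ge0$, such that*
$$\max_{\{u,v\}\in\mathcal E}|D_{uv}(W')-D_{uv}(W)|>\frac{\delta^2}{20n^2}\qquad\text{for all }W'\in\mathcal P. \tag{7}$$

*Proof.* For $s\in\Xi$, let $V(s)$ equal $1+\delta s_i$ on wire $i$ and $1+\delta(s_i+s_j)/2$ at $h_{ij}$. Choose a preimage of each $W(V(s))$ in the representation, and let $\mu,\Gamma$ be given by Proposition V.2. As in Corollary V.3, $W=\mu\big(W(V(s))\big)$ belongs to $\mathcal R$. The voltages at the ends of a line depend on at most two coordinates of $s$. The stated bounds on $W_{uu}$ and $D_{uv}(W)$ thus follow from property 2). Set $X=\mu(ss^\top)$.

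Suppose that (7) fails for some $W'$, and let $\eta=1/(20n^2)$. Factoring the real part of a completion of $W'$ gives points $p_u\in\mathbb R^N$ with
$$\Big|\,\|p_u-p_v\|^2-D_{uv}(W)/\delta^2\Big|\le\eta\qquad\text{for }\{u,v\}\in\mathcal E. \tag{8}$$
Write $p_i^t$ for the point of $u_i^t$. Extend this sequence by its first value for $t<i$ and by its last value for $t>i+n$. Let $p^t=(p_1^t,\dots,p_n^t)$.

*The wires move slowly.* Let $\{u,v\}$ be one of the lines (6), and let $h=h_{ij}$. In each profile $V(s)$, the voltage at $h$ is the mean of those at $u$ and $v$. The linear function $2D_{uh}+2D_{vh}-D_{uv}$ therefore vanishes at every $W(V(s))$, and hence at $W$. By (8),
$$\|p_u+p_v-2p_h\|^2=2\|p_u-p_h\|^2+2\|p_v-p_h\|^2-\|p_u-p_v\|^2\le5\eta=\frac1{4n^2}.$$
Compare the first line in (6) with each of the other two, and use (8) directly for $\{u_i^{2i-1},u_i^{2i}\}$. This gives
$$\|p_i^t-p_i^{t-1}\|\le1/n\qquad\text{for all }i,t. \tag{9}$$
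Each wire makes $n$ steps, so it moves a total distance of at most one.

On the first line in (6), we have $D_{uv}(W)/\delta^2=2-2X_{ij}\le4$. Thus any two wires are within distance three where they cross. After translating so that $p_1^1=0$, we have $\|p_i^t\|\le5$ for all $i,t$.

*Summation by parts.* For a tuple $p=(p_1,\dots,p_n)$, define
$$\Phi_t(p)=\sum_{i<j}\Gamma^t_{ij}\|p_i-p_j\|^2=\sum_i(\Gamma^t\mathbf 1)_i\|p_i\|^2-\sum_{i,j}\Gamma^t_{ij}\langle p_i,p_j\rangle .$$
Since $\|\Gamma^t\|\le1$, we have $\sum_i|(\Gamma^t\mathbf 1)_i|\le n$. For tuples whose entries have norm at most five, it follows that
$$|\Phi_t(p)|\le50n,\qquad|\Phi_t(p)-\Phi_t(p')|\le20n\max_i\|p_i-p_i'\|. \tag{10}$$
Consider $\Psi=\sum_{i<j}\Gamma_{ij}\|p_i^{i+j-1}-p_j^{i+j-1}\|^2$. Grouping the terms by $t=i+j$ and using $\Phi_2=0$,
$$\Psi=\sum_{t=3}^{2n-1}(\Phi_t-\Phi_{t-1})(p^{t-1})=\Phi_{2n-1}(p^{2n-2})+\sum_{t=3}^{2n-2}\big(\Phi_t(p^{t-1})-\Phi_t(p^t)\big).$$
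By (9) and (10), $|\Psi|\le90n$. On the other hand, (8) and $|\Gamma_{ij}|\le1$ show that $\Psi$ is within $\eta n^2\le1$ of
$$\sum_{i<j}\Gamma_{ij}(2-2X_{ij})=\mathbf 1^\top\Gamma\mathbf 1-\langle\Gamma,X\rangle .$$
As $|\mathbf 1^\top\Gamma\mathbf 1|\le n$, we obtain $\langle\Gamma,X\rangle\le92n$. This contradicts Proposition V.2. ∎

We can now prove the main result.

*Proof of Theorem III.1.* For $b\ge128$, apply Theorem IV.2 with $r=\lfloor\sqrt{b/32}\rfloor\ge\frac23\sqrt{b/32}$. The error is at most $9\pi^2/b<128/b$. For $4\le b<128$, the formulation of [1] has error at most one, as is seen by taking $W'$ diagonal.

A bus-wise formulation on $\mathcal G_n$ is $(N,5b)$-representable with $N\le2n^2$. Condition (4) therefore holds for $n=\lceil C\sqrt b\log^3b\rceil$. Apply Theorem V.4 with $\delta=1$. If the error is at most $\varepsilon$, then (2) gives $W'\in\mathcal P$ with $|D_{uv}(W')-D_{uv}(W)|\le8\varepsilon$ on every line. Hence
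$$\varepsilon>\frac1{160n^2}\ge\frac{c}{b\log^6b}.$$
Finally, if $\mathcal R=\mathcal P$ on $\mathcal G_n$, then (4) must fail, which gives $b\ge cN/\log^6N$. ∎

The error in (7) can be detected by the constraints of the OPF problem itself.

**Corollary V.5** ***(Falsely feasible OPF instances).*** *Under the hypotheses of Theorem V.4, there is an instance on $\mathcal G_n$ with identical lossless lines such that (P2) is feasible, while every $W'\in\mathcal P$ violates some constraint by more than $\delta^2/(320n^2)$.*

*Proof.* Use unit reactances and no shunts, so that $2Q_u(W)=\sum_{v:\{u,v\}\in\mathcal E}(D_{uv}(W)+W_{uu}-W_{vv})$. Take $W$ from Theorem V.4. Fix the injections and squared voltage magnitudes at their values under $W$, and set $\overline V_{uv}=D_{uv}(W)$. Then $W$ is feasible for (P2).

Suppose that $W'\in\mathcal P$ violates no constraint by more than $\sigma$. Each difference $D_{uv}(W')-D_{uv}(W)$ is at most $\sigma$. The sum of the at most five differences at a bus is at least $-12\sigma$. Each difference therefore lies in $[-16\sigma,\sigma]$, and (7) gives the claim. ∎

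For exact formulations, the bound extends from $\mathcal G_n$ to every planar network.

**Corollary V.6** ***(Cost of exactness).*** *If $\mathcal G$ is planar with treewidth $w$ and $\mathcal P$ is $(m,d)$-representable, then $d\ge cw^2/\log^6(2mw)$. In particular, every exact bus-wise formulation satisfies $b\Delta\ge cw^2/\log^6N$.*

*Proof.* The drawing of $\mathcal G_n$ uses a $2n\times2n$ array of lattice points. Replace each point with a $3\times3$ cell and contract the central cross of the cell. The four cell corners inside a unit square are connected and adjacent to all four crosses, so they can realize either diagonal. Hence $\mathcal G_n$ is a minor of the $6n\times6n$ grid, and therefore of $\mathcal G$ for $n=\lfloor w/36\rfloor$. Small values of $w$ are covered by adjusting $c$.

Extend $V(s)$ to be constant on each contracted set and equal to one on the deleted buses. If (4) held, the construction in Theorem V.4 would give $W\in\mathcal P$ with $D_{uv}(W)=0$ on every contracted line. The points $p_u$ obtained from $W$ would be constant on the contracted sets and would satisfy (8) on $\mathcal G_n$. This leads to the same contradiction. ∎

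**Remark V.7** ***(Scope of the results).*** The sets in the lower bound may depend on the topology, the admittances, and the voltage band. They are fixed before the other bounds are chosen, so methods that generate instance-specific cuts are not covered. The error (2) is measured relative to the voltage magnitudes and is amplified by the admittances, as shown in (3). Finally, our results compare (P2) with the SDP relaxation. They do not bound the gap between that relaxation and the nonconvex OPF problem, nor the number of iterations needed to solve (P2). □

## VI. Conclusions

We have shown that $1/\varepsilon$ shared variables per line are, up to a polylogarithmic factor, necessary and sufficient for a bus-wise convex formulation to reproduce the SDP relaxation of OPF with error $\varepsilon$ on planar networks. Any fixed accuracy can be reached with messages and semidefinite blocks whose sizes do not depend on the network. Exactness, in contrast, can require messages almost as large as the whole problem. Open questions include removing the logarithmic gap, measuring the error relative to the voltage drops across lines, and bounding the iteration count of the scheduled-asynchronous algorithm on the layered formulation.

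## References

[1] C.-Y. Chang, J. Cortés, and S. Martínez, "Scheduled-asynchronous distributed algorithm for optimal power flow," arXiv:1710.02852, 2017.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 27, 2012.

[3] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, vol. 21, 2006.

[4] S. Bose, S. H. Low, T. Teeraratkul, and B. Hassibi, "Equivalent relaxations of optimal power flow," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] Q. Peng and S. H. Low, "Distributed optimal power flow algorithm for balanced radial distribution networks," arXiv:1404.0700, 2014.

[6] A. Y. S. Lam, B. Zhang, and D. Tse, "Distributed algorithms for optimal power flow problem," arXiv:1109.5229, 2011.

[7] E. Dall'Anese, H. Zhu, and G. B. Giannakis, "Distributed optimal power flow for smart microgrids," *IEEE Trans. Smart Grid*, vol. 4, 2013.

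[8] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[9] B. Kocuk, S. S. Dey, and X. A. Sun, "Strong SOCP relaxations for the optimal power flow problem," *Oper. Res.*, vol. 64, 2016.

[10] C. Bingane, M. F. Anjos, and S. Le Digabel, "Tight-and-cheap conic relaxation for the AC optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[11] G. Blekherman and K. Shu, "Sums of squares and sparse semidefinite programming," arXiv:2010.11311, 2020.

[12] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM J. Appl. Algebra Geom.*, vol. 3, 2019.

[13] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," arXiv:1902.06401, 2019.

[14] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," arXiv:1811.09649, 2018.

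[15] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," arXiv:2105.02080, 2021.

[16] Y. Faenza, G. Muñoz, and S. Pokutta, "New limits of treewidth-based tractability in optimization," arXiv:1807.02551, 2018.

[17] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[18] B. Simon, "Semiclassical analysis of low lying eigenvalues, I," *Ann. Inst. H. Poincaré A*, vol. 38, 1983.

[19] H. L. Bodlaender, "A partial $k$-arboretum of graphs with bounded treewidth," *Theoret. Comput. Sci.*, vol. 209, 1998.

[20] W. F. McColl, "Planar crossovers," *IEEE Trans. Comput.*, vol. C-30, 1981.

[21] N. Robertson, P. Seymour, and R. Thomas, "Quickly excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 62, 1994.

[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

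[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[25] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, 2019.

## Appendix

### A. Auxiliary Results for the Proof of Theorem V.1

We use the notation of Theorem V.1. Note that $\ell\ge2$.

**Lemma A.1.** *If $0\le f\le L$, $\mathbb Ef\le1$, and $P$ is a polynomial of degree at most $2j$, then $|\mathbb E[fP]|\le e\,\ell^j\|P\|_2$.*

*Proof.* Let $\ell'$ be the exponent conjugate to $\ell$. Since $\mathbb Ef^{\ell'}\le L^{\ell'-1}$, we have $\|f\|_{\ell'}\le L^{1/\ell}\le e$. Apply Hölder's inequality and (G1). ∎

**Lemma A.2.** *If $f\mapsto R_f$ is a linear map from $\mathcal F$ to square-integrable random variables, then $\mathbb E\sup_{f\in\mathcal C}|R_f|\le\sqrt d\,\sup_{f\in\mathcal C}\|R_f\|_2$.*

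*Proof.* Let $(\psi_a)$ be an orthonormal basis of the image, which has dimension at most $d$. Almost surely, $|R_f|\le\|R_f\|_2(\sum_a\psi_a^2)^{1/2}$ for all $f$. The last factor has mean at most $\sqrt d$. ∎

**Lemma A.3.** *Let $\tau\ge1$, and let $E_a$ be matrices with $\|\sum_a\theta_aE_a\|_F\le\|\theta\|$ for all vectors $\theta$ and $\sum_aE_a^\top E_a\preceq\tau I$. For a standard Gaussian vector $y$, let $M_y$ be the matrix with columns $E_a^\top y$. Then every tensor $\theta$ of order $j\ge1$ satisfies*
$$\big(\mathbb E\|M_y^{\otimes j}\theta\|^2\big)^{1/2}\le(2\sqrt j)^j\,\tau^{\lfloor j/2\rfloor/2}\|\theta\|. \tag{A.1}$$
*For $j=2$, the mean of $M_y^{\otimes2}\theta$ is $K\theta:=\sum_{a,a'}\theta_{aa'}E_a^\top E_{a'}$, and $\mathbb E\|M_y^{\otimes2}\theta-K\theta\|_F^2\le2\|\theta\|_F^2$.*

*Proof.* The map $E:\theta\mapsto\sum_a\theta_aE_a$ is a contraction. The map $K$ has norm at most $\sqrt\tau$, because
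$$\|K\theta\|_F^2\le\Big\|\sum_aE_a^\top E_a\Big\|\sum_a\Big\|\sum_{a'}\theta_{aa'}E_{a'}\Big\|_F^2\le\tau\|\theta\|_F^2 .$$
The tensor $M_y^{\otimes j}\theta$ is the contraction of $E^{\otimes j}\theta$ with $y^{\otimes j}$. Expand $y^{\otimes j}$ by (G5). A matching with $p$ pairs and $q=j-2p$ unmatched positions contributes the contraction of ${:}y^{\otimes q}{:}$ with $(K^{\otimes p}\otimes E^{\otimes q})\theta$, up to a reordering of positions. This term has $L^2$ norm at most $\sqrt{q!}\,\tau^{p/2}\|\theta\|$.

There are at most $\binom j{2p}j^p$ such matchings, and $\sqrt{q!}\le j^{q/2}$. Summing over $p$ gives (A.1). For $j=2$ there are only two matchings, and they give the last claim. ∎

### B. Proof of Theorem V.1

The polynomial $P=\langle A,xx^\top-I\rangle$ has $\|P\|_2\le\sqrt2\|A\|_F$. The first inequality of the theorem thus follows from Lemma A.1.

For the second, we perturb the law of $x$ at random and expand the resulting mean of $f$. This mean is nonnegative, so its linear term is bounded by the remaining terms. We show that these are bounded by a constant, except for one quadratic term, which we control by the width itself.

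Set $\omega=\mathbb E\|G\|_{\mathcal C}<\infty$ and $\tau=\sqrt d$. Let $(F_a)$ be an orthonormal basis of $\{\Sigma_f:f\in\mathcal F\}$. It consists of at most $d$ symmetric matrices. The seminorm $\|A\|_{\mathcal C}$ depends only on the numbers $\langle F_a,A\rangle$. Hence $\omega=\mathbb E\|X\|_{\mathcal C}$, where $X=\sum_ag_aF_a$ and $g$ is standard Gaussian.

*Reduction to off-diagonal blocks.* The matrix $\sum_aF_a^2$ has trace at most $d$. Let $U_1$ be the span of its eigenvectors with eigenvalue above $\tau$, and let $U_0=U_1^\perp$. Then $\dim U_1\le\tau$. Call a pair of orthogonal subspaces $(Y,Z)$ *admissible* if $Z\subseteq U_0$ or $Y,Z\subseteq U_1$. Every admissible pair satisfies
$$\sum_a\Pi_ZF_a\Pi_YF_a\Pi_Z\preceq\tau I,\qquad\sum_a(\Pi_ZF_a\Pi_Z)^2\preceq\tau I. \tag{A.2}$$
If $Z\subseteq U_0$, this follows from the definition of $U_0$. In the other case it follows from Bessel's inequality, which gives $\sum_a\|\Pi_UF_av\|^2\le\dim U$ for every subspace $U$ and unit vector $v$.

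Let $\omega'$ be the supremum of $\mathbb E\|\Pi_YX\Pi_Z\|_{\mathcal C}$ over admissible pairs. We claim that
$$\omega\le8\ell+14\,\omega'. \tag{A.3}$$
Split $X$ into blocks according to $U_1\oplus U_0$. The two off-diagonal blocks contribute at most $2\omega'$. Split the diagonal block on $U\in\{U_0,U_1\}$ into a multiple of $\Pi_U$ and a traceless part $A$. The first has expected Frobenius norm at most one, so it contributes at most $4\ell$.

If $k=\dim U\ge2$, choose a uniformly random orthogonal splitting $U=Y\oplus Z$ with $\dim Y=\lfloor k/2\rfloor$. Every such pair is admissible. The map $A\mapsto\Pi_YA\Pi_Z+\Pi_ZA\Pi_Y$ is an orthogonal projection of rank $\lfloor k/2\rfloor\lceil k/2\rceil$ on the traceless symmetric matrices on $U$. That space is irreducible under the orthogonal group of $U$. The average of the projection is therefore $\alpha$ times the identity, with
$$\alpha=\frac{\lfloor k/2\rfloor\lceil k/2\rceil}{k(k+1)/2-1}\ge\frac13 .$$
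Since $\Pi_YA\Pi_Z=\Pi_YX\Pi_Z$, we obtain $\mathbb E\|A\|_{\mathcal C}\le6\omega'$. This proves (A.3).

*A random perturbation.* Fix an admissible pair, and define
$$E_a=\Pi_YF_a\Pi_Z,\qquad B=\sum_ag_aE_a=\Pi_YX\Pi_Z,\qquad\beta=\frac1{100\,\ell^{3/2}\sqrt\tau}.$$
By (A.2) and the orthonormality of the $F_a$, Lemma A.3 applies to the $E_a$. Let $y$ and $g'$ be standard Gaussian in $Z^\perp$ and $Z$, respectively, with $y,g,g'$ independent. We have $\mathbb EM_yM_y^\top\preceq\tau I$ and $\mathbb EM_y^\top M_y\preceq I$. By (G4), the event $\Omega=\{\beta\|M_y\|\le1/2\}$ satisfies $\mathbb P(\Omega^c)\le e^{-10\ell}$. Define
$$z=\beta M_yg+(I-\beta^2M_yM_y^\top)^{1/2}g'\quad\text{on }\Omega,\qquad z=g'\quad\text{on }\Omega^c .$$
Given $y$, the vector $z$ is standard Gaussian in $Z$. Thus $x=y+z$ is standard Gaussian in $\mathbb R^n$. Set
$$u_f(g)=\mathbb E[\mathbf 1_\Omega f(x)\mid g].$$
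This function is linear in $f$. For $f\in\mathcal C$, it is nonnegative and has mean at most one.

*Hermite expansion.* Fix $f\in\mathcal C$ and write $u_f=\sum_j\langle u_j,H_j(g)\rangle$. Applying (G5) conditionally on $y$ gives, for symmetric $\theta$,
$$\langle u_j,\theta\rangle=\beta^j\,\mathbb E[\mathbf 1_\Omega f(x)P_\theta(x)],\qquad P_\theta(x)=\langle M_y^{\otimes j}\theta,H_j(z)\rangle. \tag{A.4}$$
The polynomial $P_\theta$ has degree at most $2j$, and $\|P_\theta\|_2$ is bounded by (A.1). Let $J=\lceil2\ell\rceil\le3\ell$. We treat three ranges of $j$.

1. *Orders $j>J$.* For each $y\in\Omega$, conditioning on $g$ multiplies the norm of the $j$th Hermite component of $f(y+\cdot)$ by at most $2^{-j}$. These orders therefore have total $L^2$ norm at most $2^{-J}L\le1/\tau$.

2. *Orders $3\le j\le J$.* By (A.4), Lemma A.1, and (A.1),
$$\|u_j\|\le e\big(2\sqrt3\,\ell^{3/2}\beta\big)^j\tau^{\lfloor j/2\rfloor/2}\le e\,25^{-j}\,\tau^{-\lceil j/2\rceil/2}\le e\,25^{-j}/\tau .$$
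These orders also contribute at most $1/\tau$ in total.

3. *Orders $j=1,2$.* By the Cauchy–Schwarz inequality and (A.1), deleting $\mathbf 1_\Omega$ from (A.4) changes each of $u_1,u_2$ by at most $8\sqrt\tau Le^{-5\ell}\le1/\tau$. After this deletion, the first-order term is $\beta\,\mathbb E_x[f(x)\,x^\top Bx]=\beta\langle\Sigma_f,B\rangle$, where $B$ is held fixed and we used $\operatorname{tr}B=0$. In the second-order term, split $M_y^{\otimes2}\theta$ into $K\theta$ and its centered part. By Lemmas A.1 and A.3, the centered part contributes at most $\sqrt2e\ell^2\beta^2\le1/\tau$. The part $K\theta$ contributes exactly
$$\frac{\beta^2}{2}\langle\Sigma_f,K(gg^\top-I)\rangle=\frac{\beta^2}{2}\langle\Sigma_f,B^\top B-\mathbb EB^\top B\rangle .$$

Altogether,
$$u_f(g)=\mathbb Eu_f+\beta\langle\Sigma_f,B\rangle+\frac{\beta^2}2\langle\Sigma_f,B^\top B-\mathbb EB^\top B\rangle+R_f(g),$$
where $R_f$ is linear in $f$ and $\|R_f\|_2\le5/\tau$ on $\mathcal C$. Since $\tau=\sqrt d$, Lemma A.2 gives $\mathbb E\sup_{f\in\mathcal C}|R_f|\le5$.

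The inequalities $u_f(g)\ge0$ and $u_f(-g)\ge0$ bound the absolute value of the linear term by the other terms. Taking the supremum over $\mathcal C$ and then the expectation,
$$\beta\,\mathbb E\|B\|_{\mathcal C}\le11+\frac{\beta^2}2\,\mathbb E\|B^\top B-\mathbb EB^\top B\|_{\mathcal C}. \tag{A.5}$$

*The quadratic term.* We use the standard Gaussian decoupling argument. Let $B'$ be an independent copy of $B$. The symmetric part of $(B+B')^\top(B-B')$ is $B^\top B-B'^\top B'$, and the pair $(B+B',B-B')$ has the law of $\sqrt2(B,B')$. By Jensen's inequality,
$$\mathbb E\|B^\top B-\mathbb EB^\top B\|_{\mathcal C}\le2\,\mathbb E\|B^\top B'\|_{\mathcal C}. \tag{A.6}$$

Let $\tilde F_a=\Pi_ZF_a\Pi_Z$, and define the linear map $T_B\theta=B\sum_a\theta_a\tilde F_a$, with the Frobenius norm on its range. Then
$$\sum_a\theta_a\langle F_a,B^\top B'\rangle=\langle T_B\theta,B'\rangle .$$
We also have $\mathbb E\langle A,B'\rangle^2\le\|A\|_F^2$ for every matrix $A$. Given $B$, the vector $(\langle F_a,B^\top B'\rangle)_a$ is therefore centered Gaussian with covariance at most $\|T_B\|^2I$. By (G3),
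$$\mathbb E\|B^\top B'\|_{\mathcal C}\le\omega\,\mathbb E\|T_B\|. \tag{A.7}$$

The map $T_B$ is itself a centered Gaussian matrix, with $n^2$ rows and at most $d$ columns. The two inequalities in (A.2) give, respectively,
$$\mathbb E\|T_B\theta\|_F^2\le\tau\|\theta\|^2,\qquad \mathbb E\|T_B^\top A\|^2=\sum_a\mathbb E\langle B,A\tilde F_a\rangle^2\le\sum_a\|A\tilde F_a\|_F^2\le\tau\|A\|_F^2 .$$
By (G4), $\mathbb E\|T_B\|\le\sqrt{2\tau\log(n^2+d)}\le2\sqrt{\tau\ell}$.

*Conclusion.* Combining this bound with (A.5)–(A.7),
$$\mathbb E\|B\|_{\mathcal C}\le\frac{11}\beta+2\beta\sqrt{\tau\ell}\;\omega\le\frac{11}\beta+\frac\omega{100}.$$
This holds for every admissible pair, so (A.3) gives $\omega\le8\ell+154/\beta+0.14\,\omega$. Since $1/\beta=100\,\ell^{3/2}d^{1/4}$, we conclude that $\omega\le C\ell^{3/2}d^{1/4}$. ∎
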